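# QUASIVARIATIONAL INEQUALITIES FOR CONVEX-VALUED SEMIMONOTONE MAPPINGS THAT NEED NOT BE LIPSCHITZ OR COMPACT-VALUED

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Ding's generalized strongly nonlinear quasivariational inequality with moving set $m(x)+K$. The mappings are transferred to $K$ by a right inverse of $g-m$, and the hypotheses are imposed there. In a Hilbert space we prove solvability when the leading mapping is upper hemicontinuous and strongly semimonotone with bounded closed convex values, and the perturbation is closed-valued and Hausdorff Lipschitz with a smaller constant. If the leading mapping is also bounded on bounded sets, a projection algorithm converges strongly at the dimension-free rate $O(n^{-1/8})$. In a uniformly convex Banach space we prove solvability when the difference of the two mappings is semimonotone, upper hemicontinuous and bounded on bounded sets, with closed convex values, provided that $K$ is bounded or a boundary condition holds.

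## 1. INTRODUCTION

In a quasivariational inequality the constraint set depends on the unknown. Ding [8] studied a class of such problems with two set-valued mappings $T,A$ and the moving set $m(x)+K$. His main theorem gives a solution and a convergent projection method when $T$ is strongly monotone, $T$ and $A$ are compact-valued and Hausdorff Lipschitz, and the constants of $A$ and $m$ are small.

Cho, He, Cao and Huang [7] treated related problems without compactness by means of Nadler's theorem. For single-valued mappings, Nesterov and Scrimali [16] and Wachsmuth [20] found smallness conditions on $m$ that are sharp for uniqueness. These results use Lipschitz continuity. For monotone mappings it can be avoided by the theory of Hartman and Stampacchia [13] and Browder [5]. However, monotonicity compares every element of one value with every element of another. Under Ding's hypotheses this makes $T$ act as a single-valued mapping (Remark 3.1).

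A weaker requirement is that each element of one value have *some* monotone partner in every other value. This is the semimonotonicity of Bae, Kim and Tan [2] and, up to sign, the relaxed one-sided Lipschitz condition. For the unconstrained, strongly semimonotone problem, Donchev [9] obtained surjectivity theorems through differential inclusions. Beyn and Rieger [3] localized the solutions in finite dimensions and gave an iteration for Lipschitz mappings. Rieger and Weth [19] carried the localization to Hilbert spaces under compactness hypotheses. For constrained problems with non-Lipschitz semimonotone mappings, the theorems known to us assume norm compact values or some form of weak continuity. Example 2.1 shows why the usual passage to a weak limit needs such an assumption.

In this paper we remove Lipschitz continuity of the leading mapping and norm compactness of the values together, and we weaken monotonicity to semimonotonicity. We require instead that the leading mapping, transferred to $K$, be upper hemicontinuous with bounded closed convex values.

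- Theorems 3.1 and 3.2 treat a strongly semimonotone leading mapping and a smaller Hausdorff Lipschitz perturbation in a Hilbert space. They give existence and localization. They also give a strongly convergent algorithm when the leading mapping is bounded on bounded sets.
- Theorem 3.3 places the hypotheses on $T-A$, which need only be semimonotone and bounded on bounded sets. It holds in every uniformly convex Banach space, for bounded $K$ or under a boundary condition.

Both arguments move a finite probability distribution on the graph of the mapping instead of a single point. Averaging takes the place of a modulus of continuity, and the distributions concentrate in norm at a solution.

## 2. PRELIMINARIES

Let $X\ne\{0\}$ be a real uniformly convex Banach space with dual $X^*$. If $X$ is a Hilbert space, we write $X=H$, identify $H^*$ with $H$, and denote the projection onto $K$ by $P_K$. All set-valued mappings have nonempty values, and $d_H$ is the Hausdorff distance.

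Let $K\subset X$ be nonempty, closed and convex. Let $g,m:X\to X$, $T,A:X\to2^{X^*}$ and $K(x)=m(x)+K$. The problem GSNQVIP$(T,A,g,K(x))$ asks for $x\in X$, $u\in T(x)$ and $v\in A(x)$ with
$$g(x)\in K(x),\qquad \langle u-v,\,y-g(x)\rangle\ge0\quad\text{for all }y\in K(x).\tag{1}$$
If $K$ is a cone with dual cone $K^*$, the associated quasicomplementarity problem is
$$g(x)-m(x)\in K,\qquad u-v\in K^*,\qquad\langle u-v,\,g(x)-m(x)\rangle=0.\tag{2}$$

**Throughout we assume that $K\subset(g-m)(X)$.** We fix $j:K\to X$ with $(g-m)(j(z))=z$ and put
$$F=T\circ j,\qquad B=A\circ j .$$
This substitution is classical; see [20, Section 3]. For $w\in X^*$ we say that $(z,u,v)$ solves $P(w)$ if
$$z\in K,\quad u\in F(z),\quad v\in B(z),\quad\langle u-v-w,\,y-z\rangle\ge0\quad\text{for all }y\in K.$$

*Special cases* — (a) If $g=I$ and $m=0$, then $j=I$ and (1) is a set-valued variational inequality.

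(b) If $g=I$ and $m$ is a contraction, then $j$ is the restriction of $(I-m)^{-1}$.

(c) A mapping $j$ exists under the hypotheses of [8]; see Remark 3.1.

*Definition 2.1* — A mapping $S:K\to2^{X^*}$, with support function $\sigma(z,p)=\sup_{u\in S(z)}\langle u,p\rangle$, is called

(i) *admissible* if its values are bounded, closed and convex and it is upper hemicontinuous, that is, $\sigma(\cdot,p)$ is norm upper semicontinuous for each $p\in X$;

(ii) *$\alpha$-semimonotone*, where $\alpha\ge0$, if for all $z,z'\in K$ and $u\in S(z)$ there is $u'\in S(z')$ with
$$\langle u'-u,\,z'-z\rangle\ge\alpha\|z'-z\|^2;$$

(iii) *$\gamma$-H-Lipschitz* if $d_H(S(z),S(z'))\le\gamma\|z-z'\|$ for all $z,z'\in K$.

In (ii) we say *semimonotone* if $\alpha=0$ and *strongly semimonotone* if $\alpha>0$. For weakly compact values, (ii) is equivalent to
$$\sigma(z',z'-z)\ge\sigma(z,z'-z)+\alpha\|z'-z\|^2.\tag{3}$$

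Four known results will be used.

*Lemma 2.1* [6] — Let $\Sigma$ be a nonempty complete metric space and $\psi:\Sigma\to[0,\infty)$ be continuous. Every $f:\Sigma\to\Sigma$ satisfying $d(a,f(a))\le\psi(a)-\psi(f(a))$ for all $a$ has a fixed point.

*Lemma 2.2* [10] — Let $\phi_1,\dots,\phi_k$ be real concave functions on a convex set, with $\min_i\phi_i\le c$ everywhere. Then some convex combination of the $\phi_i$ is at most $c$ everywhere.

*Lemma 2.3* [18] — There are $p>1$ and $C_X$ such that
$$\mathbb E\Big\|\sum_k\xi_k\Big\|\le C_X\Big(\sum_k\mathbb E\|\xi_k\|^p\Big)^{1/p}$$
for all finite families of independent, finitely valued, mean zero random vectors in $X$.

*Lemma 2.4* [17] — A continuous convex function on a reflexive Banach space is Fréchet differentiable on a dense set.

We also need an elementary closure property.

*Lemma 2.5* — Let $S$ be admissible.

(a) $S$ is bounded on a neighbourhood of each point of $K$.

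(b) Let $(Z_n,U_n)$ be finitely valued random vectors with $Z_n\in K$, $U_n\in S(Z_n)$, $\|U_n\|\le M$ and $\mathbb E\|Z_n-z\|\to0$. If $\mathbb EU_n\rightharpoonup u$, then $u\in S(z)$ and $\mathbb E\langle U_n,Z_n-y\rangle\to\langle u,z-y\rangle$ for every $y$.

PROOF : (a) If $z_n\to z$ and $u_n\in S(z_n)$, then $\langle u_n,p\rangle$ is bounded above for every $p$. By the uniform boundedness principle, $\{u_n\}$ is bounded.

(b) Given $p$ and $\eta>0$, we have $\langle U_n,p\rangle\le\sigma(z,p)+\eta$ with probability tending to one. Hence $\langle u,p\rangle\le\sigma(z,p)$ for all $p$, and $u\in S(z)$ by separation. Finally, $|\mathbb E\langle U_n,Z_n-z\rangle|\le M\,\mathbb E\|Z_n-z\|\to0$. ∎

*Example 2.1* — Let $K=H=\ell^2$, with basis $e_0,e_1,\dots$, and put $J_nx=x_ne_0-x_0e_n$. Define
$$S(x)=\overline{\mathrm{co}}\,\{(I+J_n)(x-e_n):n\ge1\}+\tfrac12\,\mathrm{Sgn}(x_0)\,e_0,$$
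where Sgn is the sign function with $\mathrm{Sgn}(0)=[-1,1]$. This mapping is admissible and is not Hausdorff continuous. Since each $J_n$ is skew, it is $1$-semimonotone by (3).

We have $0\in S(e_n)$ for $n\ge1$, and $e_n\rightharpoonup0$. But $0\notin S(0)$, because every element of $S(0)$ has zeroth coordinate at most $-1/2$. Thus even a weak limit of exact solutions need not be a solution.

## 3. MAIN RESULTS

We begin by reducing (1) and (2) to $P(0)$. We then give the algorithm, prove its convergence, and derive the existence theorem in Hilbert space. The Banach space theorem comes last.

*Lemma 3.1* — If $(z,u,v)$ solves $P(0)$, then $(j(z),u,v)$ solves (1). If $K$ is a cone, it also solves (2).

PROOF : For $x=j(z)$ we have $g(x)=m(x)+z$, so $K(x)-g(x)=K-z$. This gives (1). If $K$ is a cone, the choices $y=0$ and $y=2z$ in $P(0)$ give $\langle u-v,z\rangle=0$, and then $u-v\in K^*$. ∎

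The Hilbert space results use the following hypothesis.

**(H)** $X=H$; $F$ is admissible and $\alpha$-semimonotone; $B$ has closed values and is $\gamma$-H-Lipschitz; and $\kappa:=\alpha-\gamma>0$.

*Algorithm 3.1* — Assume (H). Choose $\varepsilon\in(0,1/2]$ with
$$b:=\kappa-4\varepsilon-2\alpha\varepsilon^2>0.$$
Let $(z_0,u_0,v_0)$ solve $P(w)$ for some $w$. For example, take any $z_0\in K$, $u_0\in F(z_0)$, $v_0\in B(z_0)$, and $w=u_0-v_0$.

The state at step $n$ consists of a number $\lambda_n$, a list of pairs $(z^k,u^k)$, $1\le k\le N$, with $u^k\in F(z^k)$, and a vector $v_n\in B(z_n)$. Here $z_n$ and $u_n$ denote the averages of the $z^k$ and of the $u^k$. Initially $\lambda_0=1$ and the list is the single pair $(z_0,u_0)$. Step $n$ is as follows.

1. Put $\theta=\varepsilon^2\lambda_n$. While $N<\theta^{-3}$, duplicate the whole list. Put $t_n=\theta/N$ and $\lambda_{n+1}=(1-t_n)\lambda_n$.
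2. Compute $y_n=P_K\big(z_n-\varepsilon^{-1}(u_n-v_n-\lambda_nw)\big)$ and $d^k=y_n-z^k$.
3. Let $i$ be an index minimizing
$$\chi_k=\Big\langle u^k-v_n+\frac{2(z^k-z_n)}{\varepsilon\lambda_{n+1}},\,d^k\Big\rangle-\frac{\gamma+2\varepsilon}{2}\|d^k\|^2,$$
and put $d_n=d^i$.
4. Replace $(z^i,u^i)$ by $(z^i+\theta d_n,u')$, where $u'\in F(z^i+\theta d_n)$ satisfies $\langle u'-u^i,d_n\rangle\ge\alpha\theta\|d_n\|^2$. Thus $z_{n+1}=z_n+t_nd_n$.
5. Choose $v_{n+1}\in B(z_{n+1})$ with $\|v_{n+1}-v_n\|\le(\gamma+\varepsilon)\|z_{n+1}-z_n\|$.

All points stay in $K$, and the selections exist by (H). In step 4, any maximizer of $\langle\cdot,d_n\rangle$ on $F(z^i+\theta d_n)$ will do. Each iteration uses one projection and one selection from each of $F$ and $B$.

Step 5 is Nadler's selection [15], as in [8]. Updating one entry of a stored list is familiar from incremental aggregated gradient methods [4]. The potential used below adapts Fukushima's regularized gap function [11] and the Lyapunov argument for best response dynamics [14].

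*Theorem 3.1* — Assume (H). Suppose that $K$ has diameter $D<\infty$ and that $\|u\|\le M$ for all $u\in F(K)$. Put
$$L=2M+\alpha D+\|w\|,\qquad C=\big((\|w\|D+\varepsilon L^2)/b\big)^{1/2}.$$
Then the sequences $\{z_n\}$ and $\{v_n\}$ of Algorithm 3.1 converge strongly to limits $z^*$ and $v^*$. For every weak cluster point $u^*$ of the bounded sequence $\{u_n\}$, the triple $(z^*,u^*,v^*)$ solves $P(0)$. Moreover,
$$\max\{\|z_n-z^*\|,\ \alpha^{-1}\|v_n-v^*\|\}\le C\,(1+2\varepsilon^8n)^{-1/8},\tag{4}$$
$$b\,\max\{\|z^*-z_0\|,\ \alpha^{-1}\|v^*-v_0\|\}^2\le\langle w,z_0-z^*\rangle+\varepsilon L^2.\tag{5}$$

PROOF : For the state at step $n$, define
$$G_n(y)=\frac1N\sum_k\langle u^k-v_n,z^k-y\rangle-\lambda_n\langle w,z_0-y\rangle-\frac\varepsilon2\|y-z_n\|^2,$$
$$s_n^2=\frac1N\sum_k\|z^k-z_n\|^2,\qquad E_n=\max_KG_n+\frac{s_n^2}{\varepsilon\lambda_n}.$$
Duplication of the list changes none of these. The maximum is attained at $y_n$, and
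$$G_n(y)\le G_n(y_n)-\tfrac\varepsilon2\|y-y_n\|^2\qquad(y\in K).\tag{6}$$
Since the initial triple solves $P(w)$, we have $E_0=0$.

We first estimate one step. Write $t=t_n$, $d=d_n$, $\bar d=y_n-z_n$ and $\gamma'=\gamma+2\varepsilon$. Note that $\gamma'<\alpha$ and $t\le\theta\le\varepsilon^2\le1/4$.

At the fixed argument $y_n$, the part of $G_n$ containing the $u^k$ changes by
$$\frac1N\big[\langle u^i,d\rangle-(1-\theta)\langle u',d\rangle\big]\le t\langle u^i,d\rangle-\alpha t(1-\theta)\|d\|^2.$$
The part containing $v_n$ changes by
$$\langle v_{n+1},\bar d-td\rangle-\langle v_n,\bar d\rangle\le-t\langle v_n,d\rangle+(\gamma+\varepsilon)\,t\|d\|\,(\|\bar d\|+t\|d\|).$$
The part containing $w$ changes by $t\lambda_n\langle w,z_0-y_n\rangle$, and the quadratic part increases by at most $\varepsilon t\|d\|\|\bar d\|$. Using $2\|d\|\|\bar d\|\le\|d\|^2+\|\bar d\|^2$, we obtain
$$\begin{aligned}G_{n+1}(y_n)-G_n(y_n)\le{}& t\Big[\langle u^i-v_n,d\rangle+\lambda_n\langle w,z_0-y_n\rangle+\frac{\gamma'}2\big(\|\bar d\|^2-\|d\|^2\big)\Big]\\&-t\,(\alpha-\gamma'-2\alpha\varepsilon^2)\|d\|^2.\end{aligned}\tag{7}$$

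The new variance is at most the new mean square distance from $z_n$, so
$$s_{n+1}^2\le s_n^2+2t\langle z^i-z_n,d\rangle+t\theta\|d\|^2.\tag{8}$$
Since $\chi_i$ is at most the average of the $\chi_k$, and the average of the $\|d^k\|^2$ is at least $\|\bar d\|^2$,
$$\chi_i\le-G_n(y_n)-\lambda_n\langle w,z_0-y_n\rangle-\frac{2s_n^2}{\varepsilon\lambda_{n+1}}-\frac{\gamma'}2\|\bar d\|^2.\tag{9}$$
Divide (8) by $\varepsilon\lambda_{n+1}$, add (7), and use (9). As $\theta/(\varepsilon\lambda_{n+1})\le2\varepsilon$ and $1-2t\le(1-t)^2$, the result is
$$\begin{aligned}G_{n+1}(y_n)+\frac{s_{n+1}^2}{\varepsilon\lambda_{n+1}}&\le(1-t)G_n(y_n)+\frac{(1-2t)s_n^2}{\varepsilon\lambda_{n+1}}-bt\|d\|^2\\&\le(1-t)E_n-bt\|d\|^2.\end{aligned}$$

The function $G_{n+1}-G_n$ is affine. Its gradient
$$-(u_{n+1}-u_n)+(v_{n+1}-v_n)-t\lambda_nw+\varepsilon td$$
has norm at most $L/N$, because only one of the $u^k$ has changed. This bound takes the place of Lipschitz continuity of $F$. By (6),
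$$\max_KG_{n+1}\le G_{n+1}(y_n)+\frac{L^2}{2\varepsilon N^2}.$$
Now $N^{-2}=t/(N\theta)\le t\varepsilon^4\lambda_n^2$ and $\lambda_n/2\le\lambda_{n+1}\le\lambda_n$. Therefore
$$\frac{E_{n+1}}{\lambda_{n+1}}\le\frac{E_n}{\lambda_n}-b\,\frac{t_n\|d_n\|^2}{\lambda_n}+\varepsilon^3L^2\,t_n\lambda_n.$$

Put $Q_n=\sum_{l<n}t_l\|d_l\|^2/\lambda_l$. Since $t_l\lambda_l=\lambda_l-\lambda_{l+1}$, summation gives
$$E_n/\lambda_n+bQ_n\le\varepsilon^3L^2.\tag{10}$$
On the other hand,
$$\max_KG_n\ge G_n(z_n)\ge-Ms_n-\lambda_n\langle w,z_0-z_n\rangle,\qquad Ms_n\le\frac{s_n^2}{2\varepsilon\lambda_n}+\frac{\varepsilon\lambda_nM^2}2.$$
Since $M\le L/2$ and $\varepsilon\le 1/2$, it follows that
$$bQ_n+\frac{s_n^2}{2\varepsilon\lambda_n^2}\le\langle w,z_0-z_n\rangle+\varepsilon L^2\le bC^2.\tag{11}$$
Thus $Q=\lim Q_n\le C^2$ and $s_n=O(\lambda_n)$. By the Cauchy–Schwarz inequality,
$$\sum_{l\ge n}\|z_{l+1}-z_l\|=\sum_{l\ge n}t_l\|d_l\|\le(\lambda_nQ)^{1/2}.\tag{12}$$
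By step 5, the corresponding sum for $\{v_n\}$ is at most $\alpha$ times as large. Hence both sequences converge, and $v^*\in B(z^*)$ because $B$ is H-Lipschitz with closed values. Inequality (5) follows from (12) with $n=0$ and the limit of (11).

By induction, step 1 always leaves $N<2\theta^{-3}$. So $t_n\ge\varepsilon^8\lambda_n^4/2$, and
$$\lambda_{n+1}^{-4}\ge(1+4t_n)\lambda_n^{-4}\ge\lambda_n^{-4}+2\varepsilon^8.$$
Together with (12), this proves (4). It also gives $\lambda_n\to0$ and $s_n\to0$.

Finally, (10) gives $G_n(y)\le\varepsilon^3L^2\lambda_n$ on $K$. Apply Lemma 2.5 to the uniform distributions on the lists, along a subsequence with $u_n\rightharpoonup u^*$. We obtain $u^*\in F(z^*)$ and
$$\langle u^*-v^*,z^*-y\rangle\le\tfrac\varepsilon2\|y-z^*\|^2\qquad(y\in K).$$
Replace $y$ by $z^*+\tau(y-z^*)$, divide by $\tau$ and let $\tau\downarrow0$. This gives $P(0)$. ∎

*Theorem 3.2* — Assume (H), with $K$ any nonempty closed convex set. Then GSNQVIP$(T,A,g,K(x))$ has a solution. More precisely, let $(z_0,u_0,v_0)$ solve $P(w)$.

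(a) For every $\eta>0$, the problem $P(0)$ has a solution with
$$\Big\|z^*-z_0+\frac w{2\kappa}\Big\|\le\frac{\|w\|}{2\kappa}+\eta.\tag{13}$$

(b) Suppose that $r>\|w\|/\kappa$ and that $F$ is bounded on $K_r=\{z\in K:\|z-z_0\|\le r\}$. Then, for all sufficiently small $\varepsilon$, Algorithm 3.1 applied on $K_r$ converges as in Theorem 3.1 to a solution of $P(0)$ on $K$.

PROOF : We start with (b). Apply Theorem 3.1 on $K_r$, and let $\Lambda$ be the maximum in (5). Then $b\Lambda^2\le\|w\|\Lambda+\varepsilon L^2$. As $\varepsilon\to0$, we have $b\to\kappa$, while $L$ is fixed. Hence $\limsup\Lambda\le\|w\|/\kappa<r$.

For small $\varepsilon$, therefore, $\|z^*-z_0\|<r$. So $z^*$ is a local, and hence global, minimizer of $\langle u^*-v^*,\cdot\rangle$ on $K$. This proves (b).

Inequality (5) also gives $\kappa\|z^*-z_0\|^2+\langle w,z^*-z_0\rangle\le o(1)$. Completing the square, we see that in the situation of (b), for small $\varepsilon$,
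$$\text{(13) holds and }\ \Lambda\le\|w\|/\kappa+\eta.\tag{14}$$

To prove (a), let $\mathcal D$ be the closed ball with centre $-w/(2\kappa)$ and radius $\|w\|/(2\kappa)+\eta$. Let $\Sigma$ consist of the triples $(\tau,z,v)\in[0,1]\times H\times H$ such that $z-z_0\in(1-\tau)\mathcal D$ and $(z,u,v)$ solves $P(\tau w)$ for some $u$. This set contains $(1,z_0,v_0)$ and is closed by Lemma 2.5.

Let $(\tau,z,v)\in\Sigma$ with $\tau>0$. By Lemma 2.5(a), $F$ is bounded within some distance $r>0$ of $z$. Choose $\delta\in(0,\tau]$ with $\delta\|w\|/\kappa<r$. Apply (b) and (14) at $z$ to the mapping $F-(\tau-\delta)w$, with $\delta w$ and $\delta\eta$ in place of $w$ and $\eta$. We obtain a solution $(z',u',v')$ of $P((\tau-\delta)w)$ with
$$z'-z\in\delta\mathcal D,\qquad\|z'-z\|+\|v'-v\|\le c\,\delta,\qquad c=(1+\alpha)(\|w\|/\kappa+\eta).$$
Since $\mathcal D$ is convex, $(\tau-\delta,z',v')\in\Sigma$.

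If every point of $\Sigma$ had $\tau>0$, this construction would define a self-map of $\Sigma$ without fixed points. That contradicts Lemma 2.1, applied with the sum metric and $\psi=(1+c)\tau$. So $\Sigma$ contains a point with $\tau=0$, which proves (a).

Initial triples exist, as noted in Algorithm 3.1. Lemma 3.1 now gives a solution of (1). ∎

*Remark 3.1* : Theorem 3.2 contains the existence assertions proved in Theorems 3.3 and 3.5 of [8]. Write $\alpha_0,\beta_0,\gamma_0,\mu$ for the constants in Theorem 3.3 there. Its proof uses the smallness condition in the form
$$2\mu+q+\rho\gamma_0<1,\qquad q=(1-2\rho\alpha_0+\rho^2\beta_0^2)^{1/2}.\tag{15}$$

For $z\in K$, the map $g(x)\mapsto m(x)+z$ is a well defined contraction of the closed set $g(H)$ into itself. Its fixed point provides $j(z)$. Writing $\Delta$ for increments between $j(z)$ and $j(z')$, we have $\|\Delta g\|\le\|\Delta z\|/(1-\mu)$.

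Given $u\in F(z)$, take a nearest $u'\in F(z')$. Then $\|\Delta g-\rho\Delta u\|\le q\|\Delta g\|$, and so $\|\Delta z-\rho\Delta u\|\le\frac{q+\mu}{1-\mu}\|\Delta z\|$. Thus $F$ is $\alpha$-semimonotone and $B$ is $\gamma$-H-Lipschitz, with
$$\alpha=\frac{1-2\mu-q}{\rho(1-\mu)},\qquad\gamma=\frac{\gamma_0}{1-\mu},$$
and (15) says that $\gamma<\alpha$. The mapping $\overline{\mathrm{co}}\,F$ is H-Lipschitz, hence admissible and bounded on bounded sets. By (3), it satisfies (H).

Taking convex hulls does not change the problem. Indeed, let $u_1,u_2\in F(z)$ and $y\in K$, and put $x=j(z)$. For $0<\tau\le1$, the point $g(x)+\tau(y-z)$ lies in $K(x)\subset g(H)$, so it equals some $g(x_\tau)$. Choose $u_\tau\in T(x_\tau)$ with $u_\tau\to u_1$ as $\tau\to0$. Monotonicity gives $\langle u_1-u_2,y-z\rangle\ge0$, and by symmetry equality holds. So all elements of $\overline{\mathrm{co}}\,F(z)$ agree on $K-z$.

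Theorem 3.5 of [8] reduces to the same case when $(g,m)$ is replaced by $(I,\,I-g+m)$.

*Remark 3.2* : Theorem 3.2 also contains the existence part of [20, Theorem 3.2], where $F$ is single-valued, strongly monotone and Lipschitz. Estimate (13) is, up to $\eta$, the localization of [3, 19], now with a constraint and a nonconvex perturbation and without compactness. It implies that the set of points $z$ solving $P(w)$ is $\kappa^{-1}$-H-Lipschitz in $w$. For bare existence when $K=H$ and $B=0$, compare [9].

We now drop strong semimonotonicity and return to the Banach space $X$. Suppose for the moment that $K$ has diameter $D<\infty$ and that $S:K\to2^{X^*}$ is semimonotone. A *sample* is a finitely valued random vector $\pi=(Z,U)$ with $Z\in K$ and $U\in S(Z)$. We write
$$z_\pi=\mathbb EZ,\qquad s_\pi=\mathbb E\|Z-z_\pi\|,\qquad V_\pi(y)=\mathbb E\langle U,Z-y\rangle.$$
The next lemma uses a minimax argument in place of a fixed point theorem, in the spirit of Hart and Schmeidler [12].

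*Lemma 3.2* — Let $\pi$ be a sample, $\chi:K\to\mathbb R$ be continuous and convex, $0<\tau<1$ and $\eta>0$. There are a sample $\pi'$ and a point $\bar y\in K$ such that
$$z_{\pi'}=\tau z_\pi+(1-\tau)\bar y,\qquad s_{\pi'}\le\tau s_\pi+\eta,$$
$$V_{\pi'}(y)\le\tau V_\pi(y)+(1-\tau)\big(\chi(y)-\chi(\bar y)\big)+\eta\qquad(y\in K).$$

PROOF : Let $n$ be large, and define $\theta\in(0,1)$ by $(1-\theta)^n=\tau$. For $a\in K$ put $Z^a=(1-\theta)Z+\theta a$. Choose $U^a\in S(Z^a)$, as a function of $(Z,U)$, with $\langle U^a-U,a-Z\rangle\ge0$. The function
$$\phi_a(y)=\mathbb E\langle U^a,Z^a-y\rangle-(1-\theta)V_\pi(y)-\theta\big(\chi(y)-\chi(a)\big)$$
is concave and weakly upper semicontinuous on $K$, and
$$\phi_a(a)=(1-\theta)\,\mathbb E\langle U^a-U,Z-a\rangle\le0.$$

The relatively weakly open sets $\{\phi_a<\theta\eta\}$ therefore cover the weakly compact set $K$. Take a finite subcover and apply Lemma 2.2. We obtain a finitely valued random point $Y\in K$, which we take independent of $(Z,U)$, with $\mathbb E\phi_Y(y)\le\theta\eta$ for all $y\in K$. Thus the sample $\pi_1=(Z^Y,U^Y)$ satisfies
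$$V_{\pi_1}(y)\le(1-\theta)V_\pi(y)+\theta\big(\chi(y)-\mathbb E\chi(Y)+\eta\big).$$

Perform this operation $n$ times. The law of each new point $Y_k$ depends only on the law of the current sample, so $Y_k$ can be taken independent of all earlier variables. The final sample $\pi'$ has first component
$$Z'=\tau Z+\sum_{k=1}^n\omega_kY_k,\qquad\omega_k=\theta(1-\theta)^{n-k},\qquad\sum_k\omega_k=1-\tau.$$
Put $\bar y=(1-\tau)^{-1}\sum_k\omega_k\mathbb EY_k$. The formula for $z_{\pi'}$ is immediate. The bound for $V_{\pi'}$ follows by iteration and Jensen's inequality. By Lemma 2.3,
$$s_{\pi'}\le\tau s_\pi+\mathbb E\Big\|\sum_k\omega_k(Y_k-\mathbb EY_k)\Big\|\le\tau s_\pi+C_XD\,\theta^{1-1/p}.$$
The last term is at most $\eta$ when $n$ is large. ∎

*Theorem 3.3* — Let $X$ be uniformly convex. Suppose that $S=F-B$ is admissible, semimonotone and bounded on bounded sets. Suppose also that there are $y_0\in K$ and $R>0$ such that
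$$\langle f,z-y_0\rangle\ge0\quad\text{whenever }z\in K,\ \|z-y_0\|=R,\ f\in S(z).\tag{16}$$
(If $K$ is bounded, this holds vacuously for large $R$.) Then $P(0)$ and GSNQVIP$(T,A,g,K(x))$ have solutions.

PROOF : It suffices to find $z\in K$ and $f\in S(z)$ such that $z$ minimizes $f$ on $K$.

We first reduce to bounded $K$. Suppose that $(z,f)$ is such a pair for $K'=\{y\in K:\|y-y_0\|\le R\}$. If $\|z-y_0\|=R$, then (16) shows that $y_0$ also minimizes $f$ on $K'$. So in every case the minimum on $K'$ is attained inside the open ball, and it equals the minimum on $K$.

We may therefore assume that $K$ has diameter $D<\infty$ and that $S$ is bounded by $M$. For a sample $\pi$ put
$$W_\pi=V_\pi+Ms_\pi,\qquad C_\pi=\{y\in K:W_\pi(y)\ge0\}.$$
The set $C_\pi$ is closed and convex. It contains $z_\pi$, since $|V_\pi(z_\pi)|\le Ms_\pi$. Hence
$$\varphi(c)=\sup_\pi\operatorname{dist}(c,C_\pi)$$
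is a finite, convex, $1$-Lipschitz function on $X$. We use it in the manner of Asplund's work on farthest points [1]. By Lemma 2.4, choose $c\notin K$ at which $\varphi$ is Fréchet differentiable, and put $r_0=\varphi(c)>0$.

We claim that for $0<\delta<r_0$ there is a sample $\pi'$ with
$$\operatorname{dist}(c,C_{\pi'})\ge r_0-\delta,\quad\|z_{\pi'}-c\|\le r_0+2\delta,\quad s_{\pi'}\le\delta,\quad\sup_KV_{\pi'}\le\delta^2+\delta D.\tag{17}$$

Put $r=r_0-\delta$, and choose $\pi$ with $\operatorname{dist}(c,C_\pi)>r$. The set $K^-=\{y\in K:\|y-c\|\le r\}$ is weakly compact, possibly empty, and $W_\pi<0$ on it. So $W_\pi\le-\beta$ on $K^-$ for some $\beta\in(0,1]$. Choose $\tau\in(0,1/2]$ so small that $\tau(D+1)\le\delta$ and $\tau(W_\pi+\beta)\le\delta^2/2$ on $K$.

Apply Lemma 3.2 with $\chi(y)=\delta\max\{\|y-c\|,r\}$ and $(1+M)\eta<\tau\beta$. Then $s_{\pi'}\le\tau(D+1)\le\delta$, and
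$$W_{\pi'}(y)<\tau\big(W_\pi(y)+\beta\big)+(1-\tau)\big(\chi(y)-\chi(\bar y)\big)\qquad(y\in K).\tag{18}$$
This gives the last inequality in (17). On $K^-$ both terms on the right of (18) are nonpositive. So $C_{\pi'}$ misses $K^-$, which gives the first inequality.

For $y\in C_{\pi'}$ we now have $\chi(y)=\delta\|y-c\|$, and (18) gives $\chi(\bar y)\le\chi(y)+\delta^2$. Taking the infimum over such $y$, we get
$$\|\bar y-c\|\le\operatorname{dist}(c,C_{\pi'})+\delta\le r_0+\delta.$$
Since $\|z_{\pi'}-\bar y\|\le\tau D\le\delta$, the claim follows.

Take samples $\pi_n=(Z_n,U_n)$ satisfying (17) with $\delta_n\to0$, and write $z_n=z_{\pi_n}$. By separation there are unit vectors $p_n\in X^*$ with
$$\langle p_n,y-c\rangle\ge r_0-\delta_n\qquad(y\in C_{\pi_n}).$$
Consequently $\varphi(c+e)\ge r_0-\delta_n-\langle p_n,e\rangle$ for all $e\in X$. With $p_*=-\varphi'(c)$, this yields
$$\langle p_*-p_n,e\rangle\le\delta_n+o(\|e\|),$$
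where the remainder does not depend on $n$. Take the supremum over $\|e\|=t$, let $n\to\infty$, and then divide by $t$ and let $t\downarrow0$. We find that $p_n\to p_*$ in norm, so $\|p_*\|=1$.

Since $z_n\in C_{\pi_n}$, it follows that
$$\liminf\langle p_*,z_n-c\rangle\ge r_0\ge\limsup\|z_n-c\|.$$
Hence $\|z_n-c\|\to r_0$ and $\|(z_n-c)+(z_l-c)\|\to2r_0$ as $n,l\to\infty$. By uniform convexity, $z_n$ converges strongly to some $z\in K$. By (17), $\mathbb E\|Z_n-z\|\to0$.

Pass to a subsequence with $\mathbb EU_n\rightharpoonup f$. Lemma 2.5 and (17) give $f\in S(z)$ and $\langle f,z-y\rangle\le0$ for all $y\in K$. Writing $f=u-v$ with $u\in F(z)$ and $v\in B(z)$, we obtain a solution of $P(0)$, and Lemma 3.1 applies. ∎

*Remark 3.3* : For $g=I$, $m=0$ and $A=0$, Theorem 3.3 is a Hartman–Stampacchia–Browder theorem for bounded admissible semimonotone mappings. No Lipschitz condition occurs in it, and the values need not be norm compact.

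*Theorem 3.4* — Let $K$ be a closed convex cone. Under the hypotheses of Theorem 3.2 or of Theorem 3.3, the quasicomplementarity problem (2) has a solution. In the situation of Theorem 3.2(b), one such solution is $(j(z^*),u^*,v^*)$, obtained from Algorithm 3.1.

PROOF : Combine these theorems with Lemma 3.1. ∎

## 4. CONCLUDING REMARKS

For a leading mapping with bounded closed convex values, the monotonicity, Lipschitz and compactness hypotheses of [8] can be replaced by a one-sided selection inequality and upper hemicontinuity. Convexity cannot simply be omitted. On $\mathbb R$, the mapping $F(z)=\{z+\operatorname{sign}z\}$ for $z\ne0$, with $F(0)=\{-1,1\}$, is upper hemicontinuous and $1$-semimonotone but has no zero.

The greater generality has a cost. Algorithm 3.1 evaluates $j$ and stores a growing list, and for $\{u_n\}$ we obtain only weak cluster points. Its rate is sublinear, whereas the method of [8] converges geometrically under its stronger hypotheses. We do not claim that the exponent $1/8$ is optimal. The proof of Theorem 3.3 is not constructive, and we do not know whether that theorem holds in every reflexive space.
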